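# Residual Steps and the Convergence Rate of Norm Descent Broyden-Like Methods for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima proposed a norm descent Broyden-like method for equations $F(x)=0$ in $R^n$ whose Jacobian is Lipschitz continuous and positive definite on a bounded level set. The method steps along $-F(x)$ whenever the quasi-Newton line search fails to reduce $\|F\|$, and it was asserted to converge superlinearly. We show that these residual steps need never cease, and that for $n\ge2$ the exact worst-case order of the error is $1/k$. This order is attained with Broyden's original update, from an open set of initial points and matrices, by the gradient of a suitably constructed strongly convex function. We also prove that a simpler method, which makes Broyden's inverse ("bad") update along the same kinds of steps, converges globally and superlinearly under the same assumptions from every initial matrix.

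**Key words:** Broyden-like method, norm descent, counterexample, sublinear convergence, superlinear convergence

**Abbreviated title:** Residual Steps in Broyden-like Methods

**AMS subject classification:** 65H10, 90C53

## 1. Introduction

We are concerned with the equation

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable and only its values are available. Broyden [1] introduced two rank one updates for (1.1): a direct ("good") update of an approximate Jacobian, and an inverse ("bad") update of an approximate inverse. Both give superlinear convergence when the initial point and matrix are accurate enough [2], and Lin, Ye and Zhang [9] give explicit local rates of the form $(C/\sqrt k)^k$. For the direct update, Griewank [6] and Li and Fukushima [8] obtained global and superlinear convergence by means of derivative-free line searches along the quasi-Newton direction.

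Less is known when a method may leave that direction. Moré and Trangenstein [10] proved R-superlinear convergence of Powell's hybrid method, provided the steps are uniformly linearly independent. The more recent methods of Themelis and Patrinos [11] and Jiang and Mokhtari [7] update the matrix at trial points, whether or not these become iterates. The latter has an explicit global superlinear rate for strongly monotone equations. The norm descent method of Li and Fukushima [8, Algorithm 2], designed for positive definite Jacobians, is of a different kind. If its line search does not reduce $\|F\|$, it takes a step along $-F(x)$, which we call a *residual step*, and updates the matrix along that step. The matrix is then not corrected in the direction that has just failed. One may therefore ask whether the residual steps ever cease. Theorem 3.2 of [8], whose proof is omitted there, asserts that the method converges superlinearly. (We quote [8] from its technical report version throughout.)

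This paper shows that the assertion is false, determines the true rate, and identifies updates that do give superlinear convergence. Under the assumptions of [8], the error is always $O(1/k)$, and for $n\ge2$ this order cannot be improved. In our counterexample, $F$ is the gradient of a strongly convex function with Lipschitz Hessian and equals the identity mapping outside an arbitrarily small ball. The slow rate occurs from every point outside the ball when the initial matrix is the exact Jacobian $I$, and from all nearby initial data. With an infinitely differentiable $F$, every linear rate can be produced in the same way.

The inverse update behaves differently. We prove that it learns the Newton direction from the residual steps themselves, with no assumption of linear independence. This yields a norm descent method that converges globally and superlinearly from every initial matrix, even a singular one. To our knowledge, the published superlinear convergence results for the inverse update are local.

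Section 2 reviews the method and constructs the counterexample. Section 3 proves the upper bound and shows that infinitely many residual steps require degenerating matrices. Section 4 treats the inverse update and the update along rejected trial steps.

## 2. Slow Convergence of the Norm Descent Method

We first recall Algorithm 2 of [8]. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $F_k=F(x_k)$.

**Algorithm 1** (Norm Descent Method of Li and Fukushima):

**Step 0.** Fix $\rho,\beta,\bar\theta\in(0,1)$, $\sigma_1,\sigma_2,\sigma_3>0$ and a positive summable sequence $\{\eta_k\}$. Take $x_0\in R^n$ and a nonsingular $B_0$. Set $k:=0$.

**Step 1.** If $F_k=0$, stop. Otherwise set $p_k:=-B_k^{-1}F_k$.

**Step 2.** Set $s_k:=p_k$ and go to Step 5 if

$$\|F(x_k+p_k)\|\le\rho\|F_k\|-\sigma_2\|p_k\|^2. \tag{2.1}$$

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ such that

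$$\|F(x_k+\alpha p_k)\|\le(1+\eta_k)\|F_k\|-\sigma_1\|\alpha p_k\|^2. \tag{2.2}$$

If $\|F(x_k+\alpha_kp_k)\|<\|F_k\|$, set $s_k:=\alpha_kp_k$ and go to Step 5.

**Step 4** (residual step). Set $s_k:=-\lambda_kF_k$, where $\lambda_k$ is the largest $\lambda\in\{1,\beta,\beta^2,\ldots\}$ such that

$$\|F(x_k-\lambda F_k)\|\le\|F_k\|-\sigma_3\|\lambda F_k\|^2. \tag{2.3}$$

**Step 5.** Set $x_{k+1}:=x_k+s_k$, $y_k:=F_{k+1}-F_k$ and

$$B_{k+1}:=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}, \tag{2.4}$$

where $|\theta_k-1|\le\bar\theta$ and $\theta_k$ is such that $B_{k+1}$ is nonsingular. Increase $k$ by one and return to Step 1.

The following is Assumption A′ of [8].

**Assumption A** The set $\Omega=\{x\mid\|F(x)\|\le\|F(x_0)\|\}$ is bounded. On $\Omega$, the Jacobian $\nabla F$ is Lipschitz continuous and positive definite, but not necessarily symmetric.

We use two consequences of Steps 2–4 repeatedly. If $\|F(x_k+p_k)\|\le\|F_k\|-\sigma_1\|p_k\|^2$, then $s_k=p_k$. If

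$$\|F(x_k+\alpha p_k)\|>\|F_k\|\qquad\text{for all }\alpha\in(0,1], \tag{2.5}$$

then a residual step is taken.

**Example.** Let $F(x)=ax$ on $R^2$ with $0<a<1$, let $0<\|x_0\|\le1/\sigma_3$, and let $B_0$ be the rotation through a right angle. Put $u=x_0/\|x_0\|$ and $v=B_0^{-1}u$. Suppose that $x_k=(1-a)^kx_0$ and $B_kv=u$. Then $p_k=-\|F_k\|v$ is orthogonal to $x_k$, so (2.5) holds, and (2.3) accepts $\lambda=1$. Since $s_k$ is orthogonal to $v$, we again have $B_{k+1}v=u$. Hence $x_k=(1-a)^kx_0$ for all $k$, however the admissible $\theta_k$ are chosen.

In this example $\|y_k-B_ks_k\|/\|s_k\|$ tends to zero. Lemma 3.2 of [8] infers from the smallness of this quotient that (2.1) holds. The inference fails because $s_k$ is not parallel to $p_k$.

The example is special, however. Its initial matrix is unnatural, it forces $\theta_k\ne1$, and its convergence is still linear. We now remove all three features. As in counterexamples for the BFGS method [4], we prescribe a run and then fit a function to it.

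Fix $\gamma\in(0,1]$. Put $a=1-\gamma/2$ and define $G:R^2\to R^2$ by

$$G(t,t')=\begin{pmatrix}t+T(t)\\ at'\end{pmatrix},\qquad T(t)=\begin{cases}\gamma t&\text{if }\gamma<1,\\ t/(1+|t|)&\text{if }\gamma=1.\end{cases}$$

Then $\nabla G$ is diagonal and Lipschitz continuous, with eigenvalues in $[1/2,2]$. For small $\varepsilon>0$, let

$$\tilde x_0=\big(1,\ \varepsilon(1+T(1))/a\big)^T,\qquad\tilde x_{j+1}=\tilde x_j-G(\tilde x_j).$$

The first coordinate of $\tilde x_j$ is $(-\gamma)^j$ if $\gamma<1$, and $(-1)^j/(j+1)$ if $\gamma=1$. The second is multiplied by $\gamma/2$ at each step.

Write $G(\tilde x_j)=g_j(1,\varepsilon_j)^T$ and $\gamma_j=-g_{j+1}/g_j$. If $\gamma<1$, then $\gamma_j=\gamma$. If $\gamma=1$, then $|g_j|=\frac1{j+1}+\frac1{j+2}$, so $5/9\le\gamma_j\le1-|g_j|/6$. In both cases

$$\varepsilon_0=\varepsilon,\qquad\varepsilon_{j+1}=-r_j\varepsilon_j,\qquad r_j=\frac{\gamma}{2\gamma_j}\in\Big[\frac12,\frac9{10}\Big].$$

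Consequently there is a constant $c>0$ such that

$$\|G(\tilde x_{j+1})\|\le\gamma_j\|G(\tilde x_j)\|\le\|G(\tilde x_j)\|-c\|G(\tilde x_j)\|^2. \tag{2.6}$$

We also put

$$\pi(\varepsilon)=\prod_{j=0}^\infty\frac{1+\varepsilon_j\varepsilon_{j+1}}{1+\varepsilon_j^2}=1+O(\varepsilon^2).$$

**Lemma 2.1** *Let $\mathcal K$ be a compact set of $2\times2$ matrices $(b_{ik})$ with $b_{12}>0>b_{21}$, and let $\varepsilon>0$ be sufficiently small. Suppose that $C_0=(b_{ik})\in\mathcal K$ satisfies*

$$b_{22}-\varepsilon b_{21}=a\big(1-1/\pi(\varepsilon)\big). \tag{2.7}$$

*Let $\{C_j\}$ be generated along $\{\tilde x_j\}$ by (2.4), with $F=G$ and $\theta_j=1$. Then every $C_j$ is nonsingular, the vectors $\tilde p_j=-C_j^{-1}G(\tilde x_j)$ are bounded, and $\|G(\tilde x_j+\alpha\tilde p_j)\|>\|G(\tilde x_j)\|$ for all $j\ge0$ and $\alpha>0$.*

**Proof** All $O$-terms below are uniform in $j$ and $C_0$. The secant equation reads $C_{j+1}(1,\varepsilon_j)^T=(1+\gamma_j,a\varepsilon_j)^T$. Hence, for some numbers $m_j$ and $w_j$,

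$$C_{j+1}=\begin{pmatrix}1+\gamma_j-\varepsilon_jm_j&m_j\\ \varepsilon_jw_j&a-w_j\end{pmatrix}.$$

The matrices $C_{j+1}$ and $C_j$ agree on $(-\varepsilon_j,1)^T$. This gives

$$(1+\varepsilon^2)m_0=b_{12}+\varepsilon(1+\gamma_0-b_{11}),\qquad(1+\varepsilon^2)w_0=a-b_{22}+\varepsilon b_{21},$$

and, for $j\ge1$,

$$\begin{aligned}(1+\varepsilon_j^2)m_j&=(1+\varepsilon_{j-1}\varepsilon_j)m_{j-1}+\varepsilon_j(\gamma_j-\gamma_{j-1}),\\(1+\varepsilon_j^2)w_j&=(1+\varepsilon_{j-1}\varepsilon_j)w_{j-1}.\end{aligned}$$

Since $\sum_j|\varepsilon_j|\le10\varepsilon$, we get $m_j=b_{12}+O(\varepsilon)$. By (2.7), $w_j$ tends to $\pi(\varepsilon)(a-b_{22}+\varepsilon b_{21})=a$, and so $w_j=a+O(\varepsilon_j^2)$. Therefore

$$\det C_{j+1}=-a\varepsilon_jm_j+O(\varepsilon_j^2)\ne0.$$

Write $\tilde p_j=g_j(\xi_j,\xi_j')^T$. Cramer's rule yields

$$\xi_{j+1}=\frac{\varepsilon_{j+1}m_j-(a-w_j)}{\det C_{j+1}}=\frac{r_j}a+O(\varepsilon),\qquad\xi'_{j+1}=\frac{O(\varepsilon_j)}{\det C_{j+1}}=O(1).$$

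For $j=0$, (2.7) gives $b_{22}=\varepsilon b_{21}+O(\varepsilon^2)$. Thus $\det C_0=-b_{12}b_{21}+O(\varepsilon)>0$, and

$$\xi_0\det C_0=\varepsilon(b_{12}-b_{21})+O(\varepsilon^2),\qquad\xi_0'\det C_0=b_{21}+O(\varepsilon).$$

As $a<1$, it follows that $\xi_j>0$ and $\xi_j+a\varepsilon_j\xi_j'>0$ for every $j\ge0$. Finally, $t+T(t)$ has slope at least one, so

$$\frac{\|G(\tilde x_j+\alpha\tilde p_j)\|^2}{g_j^2}\ge(1+\alpha\xi_j)^2+(\varepsilon_j+a\alpha\xi_j')^2\ge1+\varepsilon_j^2+2\alpha(\xi_j+a\varepsilon_j\xi_j').$$

The right-hand side exceeds $1+\varepsilon_j^2=\|G(\tilde x_j)\|^2/g_j^2$. □

Condition (2.7) is an equation, so we must lead an open set of initial data exactly onto it. Two observations make this possible. A unit residual step maps a region where $\nabla F=I$ to a single point. Moreover, $n$ consecutive orthogonal steps erase all memory of the earlier matrix.

For a nonsingular matrix $B$ and a unit vector $u$, we define two operations:

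$$\begin{aligned}\mathcal Q_u(B)&=B\big(I-\tfrac89uu^T\big),&&\text{admissible if }u^TBu>0,\\ \mathcal R_u(B)&=B(I-uu^T)+uu^T,&&\text{admissible if }u^TB^{-1}u<0.\end{aligned}$$

They will be realized by two quasi-Newton steps and by one residual step, respectively. They multiply the determinant by $1/9$ and by $u^TB^{-1}u$, and they do not change $B$ on $u^\perp$. Let $e_1,\ldots,e_n$ be the coordinate vectors, and put

$$V=\operatorname{span}\{e_1,e_2\},\qquad K=\frac1{81}\begin{pmatrix}53&12\\-20&-3\end{pmatrix}.$$

**Lemma 2.2** *Let $n\ge2$. There is a finite sequence of admissible operations that leads from $I$ to $\operatorname{diag}(K,I_{n-2})$ and ends as follows. First come $n+1$ consecutive operations $\mathcal R$. The last $n$ of these use an orthonormal basis whose last two vectors span $V$. Then come two operations $\mathcal Q$ with vectors in $V$.*

**Proof** Let $j\ge2$ and suppose that $Be_1=e_1$ and $Be_j=e_j$. Apply $\mathcal Q$ with $(e_1+2e_j)/\sqrt5$ and then with $(e_1-3e_j)/\sqrt{10}$. The restriction of $B$ to $\operatorname{span}\{e_1,e_j\}$ is positive definite before each operation, so both are admissible. The restriction becomes

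$$\frac1{45}\begin{pmatrix}37&-16\\-16&13\end{pmatrix}\cdot\frac1{45}\begin{pmatrix}41&12\\12&9\end{pmatrix}=K.$$

Since $e_1^TK^{-1}e_1=-3$, we may next apply $\mathcal R_{e_1}$. Doing this for $j=2,\ldots,n$, we pass from $I$ to the matrix with $Be_1=e_1$ and $Be_j=(4e_1-e_j)/27$ for all $j\ge2$.

If $BV=V$ and $u,v$ is an orthonormal basis of $V$, then in this basis

$$u^TB^{-1}u=\frac{v^TBv}{\det(B|_V)},\qquad\mathcal R_u(B)|_V=\begin{pmatrix}1&u^TBv\\0&v^TBv\end{pmatrix}. \tag{2.8}$$

Take $u=(7e_1+2e_2)/\sqrt{53}$ and $v=(-2e_1+7e_2)/\sqrt{53}$. Then $v^TBv=3/1431$, $u^TBv=-196/1431$ and $\det(B|_V)<0$. So $\mathcal R_u$ is admissible. The new restriction to $V$ has positive determinant, and its quadratic form is indefinite because $196^2>4\cdot3\cdot1431$.

Next apply $\mathcal R_{e_j}$ for $j=3,\ldots,n$. These operations are admissible because $B^{-1}e_j\in-27e_j+V$. Then choose an orthonormal basis $\bar u,\bar v$ of $V$ with $\bar v^TB\bar v<0$. By (2.8), we may apply $\mathcal R_{\bar u}$ and then $\mathcal R_{\bar v}$. The result is $I$. The two operations $\mathcal Q$ above, with $j=2$, finish the sequence. □

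Let $F$ have a unique zero $x^*$. We call a pair $(x_0,B_0)$ *slow* if the following hold for every choice of $\{\eta_k\}$:

- Algorithm 1 with $\theta_k\equiv1$, started from this pair, generates only nonsingular matrices and does not stop.
- All but finitely many of its steps are residual steps.
- $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to\gamma$, and if $\gamma=1$, then $k\|x_k-x^*\|$ tends to a positive finite limit.

**Lemma 2.3** *Let $n\ge2$. There exist a strongly convex function $f$ with Lipschitz continuous Hessian, a point $z_0$, a neighborhood $\mathcal N$ of $(z_0,I)$ and a constant $\bar\sigma>0$ such that $F=\nabla f$ has the following properties.*

*(i) $\|z_0\|<1$, $\|F(z_0)\|<1$, and $F(z)=z-z_0$ for $\|z\|\ge1$.*

*(ii) If $\sigma_1,\sigma_3\le\bar\sigma$, then every pair in $\mathcal N$ is slow.*

*If $\gamma<1$, then $f$ is infinitely differentiable.*

**Proof** Let $u_1,\ldots,u_N$ be the vectors used in Lemma 2.2, and let $\bar B_1=I,\ldots,\bar B_{N+1}$ be the successive matrices. Let $P_\phi$ rotate $V$ through the angle $\phi$ and fix $V^\perp$. We identify $V$ with $R^2$. The small parameter $\delta>0$ will be chosen after $\varepsilon$, and all $O(\delta)$-terms are uniform in $\phi$.

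*(a) The prescribed run.* We define vectors $F_k$, $s_k$ and matrices $B_k$ for $k\ge0$. The matrices start from $B_0=I$ and obey (2.4) with $\theta_k=1$ and $y_k=F_{k+1}-F_k$. The $l$th operation contributes the following indices, which we say have *level* $l$.

- An operation $\mathcal Q$ contributes two indices $k$ and $k+1$. We set $F_k=\delta^l\bar B_lu_l$ and $F_{k+1}=\frac89F_k$, and $s_i=-B_i^{-1}F_i$ for $i=k,k+1$.
- An operation $\mathcal R$ contributes one index $k$, with $F_k=\delta^lu_l$ and $s_k=-F_k$.

These fill the indices $k<k_0$. For $j\ge0$, we set $F_{k_0+j}=\delta^{N+1}P_\phi G(\tilde x_j)$ and $s_{k_0+j}=-F_{k_0+j}$.

We claim that $B_k=\bar B_l+O(\delta)$ at the first index of level $l$, and that $B_{k_0}=\bar B_{N+1}+O(\delta)$. We argue by induction on $l$. For an operation $\mathcal R$, we have $y_k=s_k+O(\delta^{l+1})$, so $B_{k+1}=\mathcal R_{u_l}(\bar B_l)+O(\delta)$. For an operation $\mathcal Q$, we have $s_k=-\delta^l(u_l+O(\delta))$ and $y_k=B_ks_k/9$. Hence $B_{k+1}=\mathcal Q_{u_l}(\bar B_l)+O(\delta)$ and $s_{k+1}=8s_k$. Moreover, $B_{k+2}-B_{k+1}=F_{k+2}s_{k+1}^T/\|s_{k+1}\|^2=O(\delta)$. This proves the claim. In particular, $B_0,\ldots,B_{k_0}$ are nonsingular for small $\delta$.

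After the $n$ orthogonal steps, the matrix satisfies all $n$ of the corresponding secant equations. For the last two of these steps, $s_k$ and $y_k$ lie in $V$. Thus the matrix leaves $V$ invariant. All later $F_k$ lie in $V$, so the later matrices also leave $V$ invariant, and the map they induce on $R^n/V$ no longer changes.

*(b) The angle.* The quadratic form of $K$ is indefinite, so the $(2,2)$ entry of $P_\phi^TKP_\phi$ changes sign at some $\phi_0$. The entries $b_{ik}$ of the matrix at $\phi_0$ satisfy $b_{12}-b_{21}=32/81$ and $-b_{12}b_{21}=\det K>0$. Hence $b_{12}>0>b_{21}$.

Choose a small closed interval $J$ around $\phi_0$ and a compact neighborhood $\mathcal K$ of $\{P_\phi^TKP_\phi\mid\phi\in J\}$ on which $b_{12}>0>b_{21}$. Fix $\varepsilon$ so small that Lemma 2.1 applies and that, for $P_\phi^TKP_\phi$, the difference of the two sides of (2.7) has opposite signs at the ends of $J$.

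The matrix $C_0=(P_\phi^TB_{k_0}P_\phi)|_V$ is continuous in $\phi$ and equals $P_\phi^TKP_\phi+O(\delta)$. So for every small $\delta$ there is a $\phi\in J$ for which $C_0\in\mathcal K$ and (2.7) holds. We fix this $\phi$. Then $(P_\phi^TB_{k_0+j}P_\phi)|_V=C_j$ for all $j$, and all $B_k$ are nonsingular.

*(c) The function.* Put $z_{k_0+j}=\delta^{N+1}P_\phi\tilde x_j$ for $j\ge0$, and $z_k=z_{k+1}-s_k$ for $k<k_0$. At level $l$, these points are $\delta^l(u_l+O(\delta))$ for an operation $\mathcal R$. For an operation $\mathcal Q$, they are $\delta^l(9u_l+O(\delta))$ and $\delta^l(8u_l+O(\delta))$.

In the first case let $M_l=I$. In the second case let

$$M_l=I-u_lu_l^T+\frac{ww^T}{u_l^Tw},\qquad w=\bar B_lu_l/9.$$

This matrix is symmetric positive definite by admissibility, and $M_lu_l=w$. In both cases $d_k:=F_k-M_lz_k=O(\delta^{l+1})$ at level $l$.

Let $\tilde f$ be the function on $R^n$ with $\tilde f(0)=0$ whose gradient acts as $G$ on the first two coordinates and as the identity on the others. Define

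$$f_0(z)=\tfrac12\|z\|^2,\qquad f_l(z)=\tfrac12z^TM_lz\quad(1\le l\le N),\qquad f_{N+1}(z)=\delta^{2N+2}\tilde f(\delta^{-N-1}P_\phi^Tz).$$

These functions vanish at $0$ together with their gradients. The eigenvalues of their Hessians lie in a compact subinterval of $(0,\infty)$ that is independent of $\delta$.

Take a smooth nonnegative partition of unity $\chi_0,\ldots,\chi_{N+1}$ on $R$ such that $\chi_l=1$ on $[l-\frac14,l+\frac14]$, $\chi_0=1$ on $(-\infty,\frac14]$ and $\chi_{N+1}=1$ on $[N+\frac34,\infty)$. For each $k<k_0$, of level $l=l(k)$, take a smooth function $\psi_k$ with compact support in $(0,\infty)$, independent of $\delta$, as follows.

- For an operation $\mathcal R$, let $\psi_k=1$ on $[\frac12,2+\|\bar B_l^{-1}\|]$.
- For an operation $\mathcal Q$, let the two functions equal one near $9$ and near $8$, respectively, and have disjoint supports.

Finally, let $\psi$ be smooth, with $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on $[1,\infty)$. Define $f(0)=0$ and, for $z\neq0$,

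$$f(z)=\sum_{l=0}^{N+1}\chi_l\Big(\frac{\log\|z\|}{\log\delta}\Big)f_l(z)+\sum_{k<k_0}\psi_k\Big(\frac{\|z\|}{\delta^{l(k)}}\Big)d_k^Tz-\psi(\|z\|)z_0^Tz.$$

The derivatives of order $i=1,2$ of $\chi_l(\log\|z\|/\log\delta)$ are $O(\|z\|^{-i}/|\log\delta|)$. So the Hessian of the first sum is a convex combination of the $\nabla^2f_l$, up to an error $O(1/|\log\delta|)$. The remaining terms have Hessians $O(\delta)$. Thus $f$ is strongly convex for small $\delta$. It has the stated smoothness and satisfies (i).

For small $\delta$, the support of the term containing $\psi_k$ lies in the region where the first sum equals $f_{l(k)}$. Hence $F(z_k)=M_lz_k+d_k=F_k$ for $k<k_0$. For an index of an operation $\mathcal R$, we have more precisely

$$F(z)=z-z_{k+1}\qquad\text{whenever}\quad\tfrac12\le\|z\|/\delta^l\le2+\|\bar B_l^{-1}\|. \tag{2.9}$$

Moreover, $F=\nabla f_{N+1}$ for $\|z\|\le\delta^{N+3/4}$. In particular, $x^*=0$.

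*(d) The algorithm follows the run.* Put $p_k=-B_k^{-1}F_k$. For an index of an operation $\mathcal R$, we have $p_k=-\delta^l(\bar B_l^{-1}u_l+O(\delta))$, so $F_k^Tp_k>0$ by admissibility. It follows that the segment from $z_k$ to $z_k+p_k$ lies in the interior of the region (2.9), and that (2.5) holds. For $k\ge k_0$, the segment lies in a ball of radius $O(\delta^{N+1})$, and (2.5) follows from Lemma 2.1.

Now fix $\delta$ small enough for all of the above and for $\|F_{k+1}\|\le\frac89\|F_k\|$ to hold when $k<k_0$. Together with (2.6), this gives a $\bar\sigma>0$ such that

$$\|F_{k+1}\|<\|F_k\|-\bar\sigma\|s_k\|^2\qquad\text{for all }k. \tag{2.10}$$

Therefore, if $\sigma_1,\sigma_3\le\bar\sigma$, Algorithm 1 generates $\{(z_k,B_k)\}$ from $(z_0,I)$, and this pair is slow.

For $k<k_0$, the type of each step was determined by open conditions: (2.10), the inequality $F_k^Tp_k>0$, and the position of the segment inside (2.9). By continuity, a run starting in a small neighborhood $\mathcal N$ of $(z_0,I)$ takes unit steps of the same types for $k<k_0$, and its matrices are nonsingular. By (2.9), the first of the $n+1$ consecutive residual steps brings it exactly to the prescribed point. The next $n$ steps then have exactly the prescribed $s_k$ and $y_k$. Since they are orthogonal, they determine the matrix. From then on the run coincides with the prescribed one, which proves (ii). □

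We can now state the main negative result.

**Theorem 2.1** *Let $n\ge2$, $\gamma\in(0,1]$ and $r>0$, and let the constants of Algorithm 1 be given. There is a strongly convex function with Lipschitz continuous Hessian whose gradient $F$ has the following properties.*

*(i) $F(x)=x$ for $\|x\|\ge r$, and Assumption A holds for every $x_0$.*

*(ii) The slow pairs contain an open set that includes $(x_0,I)$ for every $x_0$ with $\|x_0\|\ge r$.*

*If $\gamma<1$, then $F$ is infinitely differentiable.*

**Proof** Take $F$ from Lemma 2.3 and translate $z_0$ to the origin. Then $F(x)=x$ for $\|x\|\ge2$, $\|F(0)\|<1$, and $\mathcal N$ is a neighborhood of $(0,I)$. A unit step from $(x,I)$ with $\|x\|\ge2$ leads to

$$\big(0,\ I-F(0)x^T/\|x\|^2\big). \tag{2.11}$$

Choose $R\ge4$ so that (2.11) is interior to $\mathcal N$ whenever $\|x\|\ge R$.

Running the algorithm on $\tau F(\cdot/\tau)$ is equivalent to running it on $F$ with each $\sigma_i$ replaced by $\tau\sigma_i$. We shall choose $\tau>0$ small, and in particular $\tau R\le r$. We may therefore assume that $\sigma_1,\sigma_3\le\bar\sigma$ and that $\ell:=1/(2\sigma_1)$ satisfies $(1-\beta)\ell\ge R$. It then suffices to show that $(x,I)$ is interior to the set of slow pairs whenever $D:=\|x\|\ge R$.

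Let $(x',B')$ be close to $(x,I)$ and put $p'=-B'^{-1}x'$. Then $x'+p'$ is close to $0$, so $\|F(x'+p')\|<1$. If $D\le\ell$, then $D-\sigma_1D^2\ge2$. Hence the unit step is taken, and it leads into $\mathcal N$.

Let $D>\ell$. For $(x',B')$ close enough to $(x,I)$ and all $\alpha\in(0,\beta]$, we have

$$2\le\|x'+\alpha p'\|\le\|x'\|-\tfrac34\alpha D,\qquad\|p'\|^2\le\tfrac32D^2.$$

So every trial point reduces $\|F\|$, and (2.2) holds for $\alpha\le\min\{\beta,\ell/D\}$. The step taken is therefore $\alpha p'$, where $\alpha$ is one of the finitely many powers of $\beta$ in $[\beta^2\ell/D,1]$. If $\alpha=1$, the next pair is close to (2.11). Otherwise it is close to $((1-\alpha)x,I)$, where $R\le(1-\alpha)D\le D-\beta^2\ell$. Induction on $\lceil D/(\beta^2\ell)\rceil$ finishes the proof. □

## 3. Convergence Rate of the Norm Descent Method

We now show that Theorem 2.1 with $\gamma=1$ describes the worst case. Throughout this section and the next, Assumption A holds and the methods are assumed not to stop at a solution.

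**Lemma 3.1** *There is a constant $\underline\lambda>0$ such that every residual step from a point of $\Omega$ has $\lambda_k\ge\underline\lambda$. There is a constant $c_0>0$ such that*

$$1/\|F_{k+1}\|\ge1/\|F_k\|+c_0 \tag{3.1}$$

*whenever iteration $k$ takes a residual step or satisfies (2.1).*

**Proof** By compactness, there are $\mu,M>0$ such that $h^T\nabla F(x)h\ge\mu\|h\|^2$ and $\|\nabla F(x)\|\le M$ on a neighborhood of $\Omega$. So for all $\lambda$ below a threshold independent of $x\in\Omega$,

$$\|F(x-\lambda F(x))\|\le(1-2\lambda\mu+\lambda^2M^2)^{1/2}\|F(x)\|\le(1-\lambda\mu/2)\|F(x)\|.$$

This implies (2.3) if in addition $\sigma_3\lambda\|F_0\|\le\mu/2$, which proves the first assertion. The second follows with $c_0=\min\{\sigma_3\underline\lambda^2,(\rho^{-1}-1)/\|F_0\|\}$. □

The next estimate has the form of the loss bounds for gradient descent in online linear prediction [3]. It requires only square summability of the errors $\nu_k$, which matters because the iterates may converge like $1/k$.

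**Lemma 3.2** *Let $W_{k+1}=W_k+\theta_k(b_k-W_ka_k)a_k^T/\|a_k\|^2$, where $a_k\ne0$ and $|\theta_k-1|\le\bar\theta$. For a matrix $W$, put*

$$\zeta_k=\|b_k-W_ka_k\|/\|a_k\|,\qquad\nu_k=\|b_k-Wa_k\|/\|a_k\|.$$

*Then, for every $l$,*

$$\|W_l-W\|_F^2+\frac{1-\bar\theta^2}2\sum_{k<l}\zeta_k^2\le\|W_0-W\|_F^2+\frac4{1-\bar\theta}\sum_{k<l}\nu_k^2.$$

**Proof** Since $(W_k-W)a_k=(b_k-Wa_k)-(b_k-W_ka_k)$, expanding the square gives

$$\begin{aligned}\|W_{k+1}-W\|_F^2-\|W_k-W\|_F^2&\le-\theta_k(2-\theta_k)\zeta_k^2+2\theta_k\zeta_k\nu_k\\&\le-\tfrac12\theta_k(2-\theta_k)\zeta_k^2+\frac{2\theta_k}{2-\theta_k}\nu_k^2.\end{aligned}$$

Summing over $k$ proves the lemma. □

In the next two lemmas, $\{x_k\}$ is any sequence that converges to a solution $x^*$ and along which $\|F_k\|$ decreases strictly. We write $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$ and $A=\nabla F(x^*)$. Since $x^*$ is interior to $\Omega$, there is a constant $L$ such that

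$$\|F(x+h)-F(x)-Ah\|\le L(\|x-x^*\|+\|h\|)\|h\| \tag{3.2}$$

for $x$ near $x^*$ and small $h$. As $A$ is nonsingular, $\|x_k-x^*\|$ and $\|F_k\|$ are of the same order, and so are $\|s_k\|$ and $\|y_k\|$. Moreover,

$$\|s_k\|=O(\|F_k\|),\qquad\|y_k-As_k\|=O(\|F_k\|\,\|s_k\|). \tag{3.3}$$

**Lemma 3.3** *For arbitrary vectors $p_k$, put $\omega_k=\|F_k+Ap_k\|/\|F_k\|$. If $k$ is sufficiently large and $\omega_k\le\rho/2$, then (2.1) holds and*

$$\|F(x_k+p_k)\|/\|F_k\|\le\omega_k+O(\|F_k\|).$$

**Proof** We have $\|p_k\|\le2\|A^{-1}\|\,\|F_k\|$. The estimate now follows from (3.2), and it implies (2.1) for large $k$. □

The following lemma is the key to the positive results. It says that a matrix which nearly annihilates the differences $y_k$ also nearly annihilates $F_k$, even if the steps are nearly dependent.

**Lemma 3.4** *Suppose that $\sum_k\|F_k\|^2<\infty$. Suppose also that for every large $k$, either $\|F_{k+1}\|\le\rho\|F_k\|$ or $s_k=-\lambda_kF_k$ with $\lambda_k$ in a fixed finite set of positive numbers. Let $\{E_k\}$ be a bounded sequence of matrices such that $\|E_{k+1}-E_k\|$ and $\|E_ky_k\|/\|y_k\|$ are square summable. Then $q_k=\|E_kF_k\|/\|F_k\|$ is square summable.*

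**Proof** The sequence

$$\tau_k=\sum_{j=k}^{k+n-1}\Big(\|E_{j+1}-E_j\|+\frac{\|E_jy_j\|}{\|y_j\|}+\|F_j\|\Big)$$

is square summable. For $k\le j<k+n$ we have $\|y_j\|\le2\|F_k\|$, and hence

$$\|E_ky_j\|\le2\tau_k\|F_k\|. \tag{3.4}$$

Let $k$ be large, and suppose first that $s_j=-\lambda_jF_j$, with $\lambda_j$ in the finite set, for all $j=k,\ldots,k+n-1$. By (3.3) and induction on $i=0,\ldots,n-1$,

$$y_{k+i}=A\varphi_i(A)F_k+O(\|F_k\|^2),\qquad\varphi_i(t)=-\lambda_{k+i}\prod_{j=k}^{k+i-1}(1-\lambda_jt).$$

The polynomial $\varphi_i$ has degree exactly $i$. By the Cayley–Hamilton theorem, $A^{-1}=\sum_{i<n}\kappa_i\varphi_i(A)$ for some numbers $\kappa_i$. They may be taken bounded independently of $k$, because only finitely many tuples of steplengths occur. Thus

$$F_k=\sum_{i<n}\kappa_iy_{k+i}+O(\|F_k\|^2),$$

and (3.4) gives $q_k\le C\tau_k$ with a constant $C$.

Otherwise there is an index $k'$ with $k<k'\le k+n$ and $\|F_{k'}\|\le\rho\|F_k\|$. From $F_k=F_{k'}-\sum_{j=k}^{k'-1}y_j$ and (3.4), we obtain

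$$q_k\le(2n+1)\tau_k+\rho q_{k'}.$$

We iterate these two alternatives. Each use of the second advances the index by at most $n$ and contributes a factor $\rho$. Since $\{q_k\}$ is bounded, it follows that

$$q_k\le\max\{C,2n+1\}\sum_{j\ge k}\rho^{(j-k)/n}\tau_j.$$

The right-hand side is the convolution of a summable and a square summable sequence, so it is square summable. □

We use the global convergence theorem [8, Theorem 3.1], which is not affected by the counterexample: *under Assumption A, the sequence generated by Algorithm 1 converges to a solution $x^*$ of (1.1).*

**Theorem 3.1** *Let Assumption A hold, let $\{x_k\}$ be generated by Algorithm 1, and let $S$ be the set of iterations that take a residual step. Then*

$$\|x_k-x^*\|=O(1/k)\qquad\text{and}\qquad\sum_{k\in S}\|B_k^{-1}\|^{-2}<\infty.$$

*If $S$ is finite, and in particular if $\{B_k^{-1}\}$ is bounded, then $\{x_k\}$ converges Q-superlinearly.*

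**Proof** Apply Lemma 3.2 with $(W_k,a_k,b_k,W)=(B_k,s_k,y_k,A)$. By (3.3), $\nu_k=O(\|F_k\|)\to0$, so $\sum_{k<l}\zeta_k^2=o(l)$.

If $k\notin S$, then $s_k$ is parallel to $p_k$, and so

$$\|F_k+Ap_k\|=\|(A-B_k)p_k\|\le(\zeta_k+\nu_k)\|p_k\|.$$

We also have $\|p_k\|\le\|A^{-1}\|(1+\omega_k)\|F_k\|$. Therefore

$$\omega_k\le2\|A^{-1}\|(\zeta_k+\nu_k)\qquad\text{if }k\notin S\text{ and }\|A^{-1}\|(\zeta_k+\nu_k)\le\tfrac12. \tag{3.5}$$

By Lemma 3.3, all but $o(l)$ of the first $l$ iterations thus belong to $S$ or satisfy (2.1). Since $\|F_k\|$ decreases at every iteration, (3.1) gives $\|F_l\|=O(1/l)$. This proves the first bound.

It follows that $\{\nu_k\}$ is square summable. By Lemma 3.2, $\{B_k\}$ is bounded and $\{\zeta_k\}$ is square summable. Hence, by (3.5) and Lemma 3.3, (2.1) holds for all large $k\notin S$, and $\|F_{k+1}\|/\|F_k\|\to0$ along these indices. This proves superlinear convergence when $S$ is finite.

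Now put $E_k=B_kA^{-1}-I$. We have $\|E_{k+1}-E_k\|=O(\zeta_k)$ and

$$E_ky_k=(B_ks_k-y_k)+B_kA^{-1}(y_k-As_k).$$

So Lemma 3.4 applies, and $\{q_k\}$ is square summable. Moreover, $F_k+Ap_k=AB_k^{-1}E_kF_k$. For $k\in S$ the test (2.1) fails, so for large $k\in S$ Lemma 3.3 gives

$$\rho/2<\omega_k\le\|A\|\,\|B_k^{-1}\|\,q_k.$$

This proves the second bound, which shows that $S$ is finite if $\{B_k^{-1}\}$ is bounded. □

By Theorems 2.1 and 3.1, the exact worst-case order of Algorithm 1 under Assumption A is $1/k$ in every dimension $n\ge2$.

## 4. Superlinearly Convergent Norm Descent Methods

In the last proof, the factor $B_k^{-1}$ is all that separates Lemma 3.4 from superlinear convergence. This factor disappears if we approximate the inverse Jacobian instead.

**Algorithm 2** (Norm Descent Method with the Inverse Update):

**Step 0.** Fix $\rho,\beta,\bar\theta\in(0,1)$ and $\sigma_2,\sigma_3>0$. Take $x_0\in R^n$ and any $H_0\in R^{n\times n}$. Set $k:=0$.

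**Step 1.** If $F_k=0$, stop. Otherwise set $p_k:=-H_kF_k$.

**Step 2.** If (2.1) holds, set $s_k:=p_k$. Otherwise let $s_k$ be the residual step of Algorithm 1.

**Step 3.** Set $x_{k+1}:=x_k+s_k$, $y_k:=F_{k+1}-F_k$ and, with any $\theta_k$ such that $|\theta_k-1|\le\bar\theta$,

$$H_{k+1}:=H_k+\theta_k\frac{(s_k-H_ky_k)y_k^T}{\|y_k\|^2}.$$

Increase $k$ by one and return to Step 1.

Since $\|F_k\|$ decreases strictly, $y_k\ne0$. The method needs no safeguard against singular matrices.

**Theorem 4.1** *Let Assumption A hold. For every $H_0$, the sequence generated by Algorithm 2 converges to a solution of (1.1), only finitely many residual steps are taken, and*

$$\sum_{k=0}^\infty\Big(\frac{\|F_{k+1}\|}{\|F_k\|}\Big)^2<\infty. \tag{4.1}$$

*In particular, the convergence is Q-superlinear, and $\|F_k\|\le(C/\sqrt k)^k\|F_0\|$ for all $k\ge1$, with a constant $C$ depending on the run.*

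**Proof** Every iteration satisfies (3.1), so $\|F_k\|=O(1/k)$. By (2.1) and (2.3), $s_k\to0$. The zeros of $F$ in the compact set $\Omega$ are isolated, and hence $\{x_k\}$ converges to one of them.

Apply Lemma 3.2 with $(W_k,a_k,b_k,W)=(H_k,y_k,s_k,A^{-1})$. By (3.3), $\nu_k=O(1/k)$. So $\{H_k\}$ is bounded and $\{\zeta_k\}$ is square summable. Put $E_k=I-AH_k$. Then $\|E_{k+1}-E_k\|=O(\zeta_k)$ and

$$E_ky_k=(y_k-As_k)+A(s_k-H_ky_k),$$

so Lemma 3.4 applies. This time $F_k+Ap_k=E_kF_k$. Hence $\omega_k=q_k$ is square summable. By Lemma 3.3, (2.1) holds for all large $k$, and (4.1) follows. The last bound follows from (4.1) by the inequality of arithmetic and geometric means. □

The direct update can be retained if it is made along the rejected trial step. This remedy follows the practice of [7, 11] and the classical argument of Dennis and Moré [5]. It costs no additional function value.

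**Theorem 4.2** *Let Assumption A hold. Modify Algorithm 1 so that, after a residual step, (2.4) uses the pair $\alpha_kp_k$, $F(x_k+\alpha_kp_k)-F_k$ in place of $s_k$, $y_k$. Then the conclusions of Theorem 4.1 hold for every nonsingular $B_0$.*

**Proof** If only finitely many residual steps are taken, the run is eventually a run of Algorithm 1, so it converges to a solution. Otherwise $F_k\to0$ by (3.1), and $s_k\to0$ by (2.1)–(2.3). So the iterates again converge to a solution.

Apply Lemma 3.2 with $W=A$ to the pairs used in the update. By (2.2), a rejected trial step satisfies $\sigma_1\|\alpha_kp_k\|^2\le\eta_k\|F_0\|$. Hence (3.2) gives $\nu_k=O(\|F_k\|+\sqrt{\eta_k})$. Every update is now made along $p_k$, so (3.5) holds without the restriction $k\notin S$. As in the proof of Theorem 3.1, we get $\|F_k\|=O(1/k)$. Then $\{\nu_k\}$ and $\{\zeta_k\}$ are square summable, and so is $\{\omega_k\}$. Lemma 3.3 finishes the proof. □

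The two remedies cannot be combined. Consider the example of Section 2 with $H_0=B_0^{-1}$, and let Algorithm 2 update $H_k$ along the rejected step $p_k$. The corresponding difference of function values is $ap_k$, which is orthogonal to $u$. So $H_ku=v$ for all $k$, and again $x_k=(1-a)^kx_0$. The same example shows that removing Step 3 from Algorithm 1 does not help. For $n\geq2$ and under Assumption A, the four possibilities therefore compare as follows.

| Update made after a residual step | Along the step taken | Along the rejected step |
|---|---|---|
| Direct | may fail to be superlinear | always superlinear |
| Inverse | always superlinear | may fail to be superlinear |

## 5. Final Remark

We have shown that the norm descent method of Li and Fukushima has worst-case order $1/k$, and that either of two small changes makes it superlinearly convergent under the original assumptions. The slow behavior in Theorem 2.1 is stable under perturbation of the initial point and matrix. The mapping $F$, however, is specially constructed, and we make no claim about perturbations of $F$. For $\gamma=1$, its Jacobian is Lipschitz continuous but not differentiable at the solution. We do not know whether Algorithm 1 converges superlinearly for generic mappings, or whether it can converge sublinearly for an infinitely differentiable one.
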